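\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{enumerate}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\rhob}{\overline{\rho}}
\newcommand{\Et}{\widetilde{E}}
\newcommand{\yt}{\widetilde{y}}
\newcommand{\pt}{\widetilde{p}}
\newcommand{\rt}{\widetilde{r}}
\newcommand{\Lip}{\mathrm{Lip}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{exa}{Example}

\title{Sharp convergence of iterated Bayesian updates\\ with applications to mean-field inference in graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amini and Nguyen proved that Bayes updates alternated with an $L$-Lipschitz map, $L\le 1$, approach a fixed point mass at the geometric rate $Le^{-I_*}$, where $-I_*$ is the mean of the largest log-likelihood ratio. We find the exact worst-case behavior of this iteration. The best rate is $Le^{-J}$, where $J\ge I_*$ is given by a log-optimal portfolio problem, and the threshold for local geometric convergence is $L<e^J$. We also determine the optimal exponent of the deviation probability and, for $L>1$, the exact order of the probability of non-convergence. For their multiple change point model, we remove the conditions on signal strength and on the priors. On every graph, the mean-field algorithm converges at the same rate as the exact posterior, and its relative error at a node is bounded uniformly in time and in the size of the network.
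\end{abstract}

\section{Introduction}
Many sequential inference algorithms alternate two operations. The current belief is first passed through a deterministic map, which may be a prediction step or a projection onto a tractable family, and is then updated by the Bayes rule. A basic question is whether the beliefs still concentrate on the true state, and how quickly.

Amini and Nguyen~\cite{AN} studied this question as a problem about iterated random functions. Their main theorem gives the rate $Le^{-I_*}$ when the map has Lipschitz constant $L\le1$ and the largest log-likelihood ratio against the true state is sub-Gaussian with mean $-I_*<0$. This bound charges each step with the false state that best fits the current observation, and it can be uninformative with only three states. Their application to change point detection in a network requires signals that grow with the network. For the approximate algorithm it also requires the prior parameters to satisfy $\sum_j(1-\rho_j)\le1$, which excludes rare changes as soon as there are two nodes.

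In this paper we obtain sharp forms of both results. The starting point is that the weights of the false states are fixed before the next observation arrives, so the posterior odds evolve like the wealth of an investor who cannot see the future. This gives a better rate, and it applies to maps with $L>1$ (Theorem~\ref{thm:upper}). We prove matching lower bounds for each law of the likelihood ratios (Theorem~\ref{thm:lower}). For the network problem, we work with the odds of one node at a time. We obtain the exact convergence rates of both algorithms, assuming only finite Kullback--Leibler (KL) divergences (Theorem~\ref{thm:mp}), and a uniform bound on the relative error of the approximation (Theorem~\ref{thm:rel}).

Several of our tools come from other fields. Log-optimal portfolios go back to Kelly~\cite{Kelly}, and the supermartingale comparing a causal portfolio with the log-optimal one is from Algoet and Cover~\cite{AC}. The duality between power utility and large deviations of wealth is developed by Pham~\cite{Pham}. Power tails for sums of products of i.i.d.\ factors are due to Kesten and Goldie~\cite{Kesten,Goldie}; we prove the version for adaptively chosen factors that we need. Frick, Iijima and Ishii~\cite{FII} use fractional moments of likelihood ratios to study the stability of point-mass beliefs under misspecified Bayesian learning.

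The mean-field algorithm is a factored filter in the sense of Boyen and Koller~\cite{BK}. The time-uniform error bounds for filters of this kind in~\cite{BK,RvH,RW} rely on mixing of the hidden chain, whereas change point chains are absorbing. Wang and Gorodetsky~\cite{WG} bound the error of general approximate updates in terms of the errors made at each step. The asymptotics of exact posteriors in change detection are well studied~\cite{AN2,DY,FT}. In particular, the exponents of the \emph{exact} posterior in Theorem~\ref{thm:mp} already appear in the delay theorem of~\cite{AN2}, for bounded log-likelihood ratios. We know of no earlier sharpening of the two theorems of~\cite{AN}.

Sections~\ref{sec:setup} and~\ref{sec:general} describe the iteration and state the general results, and Section~\ref{sec:mcp} treats the change point problem. Proofs follow in Sections~\ref{sec:pf:upper}--\ref{sec:pf:mp}. The appendices contain the proof of the relative error bound and an auxiliary lemma on portfolios.

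\section{Bayesian posterior updates as portfolio returns}\label{sec:setup}
Let $\pcal$ be the set of probability vectors $y=(y^0,\dots,y^{m-1})$, $m\ge2$, with the $\ell_1$ norm $\|\cdot\|$, and let $\eb:=(1,0,\dots,0)$. For $\theta\in[0,\infty)^m$ with $\theta^0=1$, the Bayes update is
\[
q_\theta(y):=\frac{y\odot\theta}{y^T\theta},
\]
where $\odot$ is the coordinatewise product. The denominator can vanish only if $y^0=0$, and when it does we set $q_\theta(y):=y$. Given i.i.d.\ copies $\theta_1,\theta_2,\dots$ of a random vector $\theta$, we study
\begin{equation}\label{eq:iter}
Q_0=x,\qquad Q_n=q_{\theta_n}\big(T_n(Q_{n-1})\big),\quad n\ge1 .
\end{equation}
The maps $T_n:\pcal\to\pcal$ are deterministic and measurable, and for some $L>0$ they satisfy
\begin{equation}\label{eq:adm}
\|T_n(y)-\eb\|\le L\|y-\eb\|,\qquad y\in\pcal .
\end{equation}
This holds for the class $\Lip_L$ of $L$-Lipschitz maps that fix $\eb$. The setting of~\cite{AN} is $T_n=T\in\Lip_L$ with $L\le1$.

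We measure the distance to $\eb$ by the error probability and its odds,
\[
p(y):=1-y^0=\tfrac12\|y-\eb\|,\qquad r(y):=\frac{p(y)}{1-p(y)}\in[0,\infty].
\]
Call the elements of $\Delta:=\{b\in\pcal: b^0=0\}$ \emph{portfolios}. Every $y$ has the form $(1-p(y))\eb+p(y)\,b(y)$ with $b(y)\in\Delta$; for $y=\eb$ we take $b(y)$ uniform. When $y^0>0$,
\begin{equation}\label{eq:odds}
r\big(q_\theta(y)\big)=r(y)\; b(y)^T\theta .
\end{equation}
Thus a Bayes update multiplies the odds by the return of the portfolio $b(y)$.

The extremal maps will be those that always rebalance to the same $b\in\Delta$:
\begin{equation}\label{eq:Tb}
T^b(y):=\eb+\min\{1,Lp(y)\}\,(b-\eb).
\end{equation}
Since $\|T^b(y)-T^b(z)\|\le 2L|y^0-z^0|\le L\|y-z\|$, we have $T^b\in\Lip_L$. For $L\le1$ this map is affine, so it is the prediction step of a Markov chain.

\section{Sharp convergence theory}\label{sec:general}
Let $\theta^*:=\max_{i\ge1}\theta^i$. Our only standing assumption is $\ex|\log\theta^*|<\infty$. Write $G_b:=b^T\theta$ and define
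\begin{equation}\label{eq:J}
I_*:=-\ex\log\theta^*,\qquad J:=-\max_{b\in\Delta}\ex\log G_b .
\end{equation}
The maximum is attained at some $b^\circ\in\Delta$ (Lemma~\ref{lem:aux} in Appendix~\ref{app:aux}). As $G_b\le\theta^*$, we have $J\ge I_*$. Equality forces $G_{b^\circ}=\theta^*$ a.s., so $J>I_*$ unless one fixed coordinate is almost surely the largest. Next, set $\Lambda(0):=0$ and
\begin{gather*}
\Lambda(s):=\sup_{b\in\Delta}\log\ex G_b^s\quad(s>0),\qquad
\Lambda^*(a):=\sup_{s\ge0}\{sa-\Lambda(s)\},\\
\kappa:=\sup\{s>0:\ s\log L+\Lambda(s)<0\},
\end{gather*}
with $\sup\emptyset=0$. If $\theta^*$ has a finite moment of some positive order, then $\Lambda(s)/s\to-J$ as $s\downarrow0$, by Lemma~\ref{lem:aux}. In that case $\Lambda^*(a)>0$ for all $a>-J$, and $\kappa>0$ whenever $L<e^J$.

In the following two theorems, $0<x^0<1$ and $r:=r(x)=(1-x^0)/x^0$.

\begin{thm}\label{thm:upper}
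Assume~\eqref{eq:adm}. Let $c_L:=2$ if $L\le1$, and $c_L:=4$ otherwise. There is an event $\Omega_0$, equal to the whole sample space when $L\le1$, with the following properties.
\begin{enumerate}[(a)]
\item Almost surely on $\Omega_0$, \ $\limsup_n\frac1n\log\|Q_n-\eb\|\le\log L-J$.
\item For all real $a$ and all $N\ge1$,
\[
\pr\Big(\Omega_0\cap\big\{\|Q_n-\eb\|>c_L\,r\,(Le^{a})^n\ \text{for some } n\ge N\big\}\Big)\le e^{-N\Lambda^*(a)} .
\]
\item If $1<L<e^J$, then $\pr(\Omega_0^c)\le\delta(r)$ for a nondecreasing function $\delta$ with $\delta(0+)=0$. Moreover, $\pr(\Omega_0^c)\le C_u r^u$ for every finite $u\in(0,\kappa]$. Neither $\delta$ nor $C_u$ depends on $x$ or on the maps $T_n$.
\end{enumerate}
\end{thm}

If $\log\theta^*$ has sub-Gaussian norm at most $\sigma_*$, then $\Lambda(s)\le-sI_*+Cs^2\sigma_*^2$ for an absolute constant $C$, so $\Lambda^*(-I_*+\eps)\ge\eps^2/(4C\sigma_*^2)$. Hence part (b) with $L\le1$ and $a=-I_*+\eps$ contains~\cite[Theorem~1]{AN}, with the same prefactor. The choice $a=-J+\eps$ gives the improved rate, still with exponentially small failure probability and simultaneously for all $n\ge N$.

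None of $J$, $\Lambda^*$ and $\kappa$ can be improved, even for Lipschitz maps. Let $a_\infty:=\log\operatorname{ess\,sup}\theta^*$.

\begin{thm}\label{thm:lower}
In parts (b) and (c), assume that all positive moments of $\theta^*$ are finite.
\begin{enumerate}[(a)]
\item Let $L>0$ and $T_n=T^{b^\circ}$ for all $n$. Almost surely on $\{Q_n\to\eb\}$,
\[
\lim_n\tfrac1n\log\|Q_n-\eb\|=\log L-J .
\]
In particular, geometric convergence has probability zero if $L\ge e^J$, and convergence has probability zero if $L>e^J$.
\item Let $L\le1$ and $-J<a<\min\{-\log L,a_\infty\}$. Then
\[
\lim_n\frac1n\log\sup_{T_1,\dots,T_n\in\Lip_L}\pr\big(\|Q_n-\eb\|>2r(Le^a)^n\big)=-\Lambda^*(a).
\]
If $a$ is also less than the left derivative $\Lambda'(1-)$, the supremum may be restricted to a single affine map $T_1=\dots=T_n$.
\item Let $1<L<e^J$ and $\kappa<\infty$. There are constants $c,C>0$ such that, whenever $r<1/(L-1)$, the iteration with a single map $T_n=T$ satisfies
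\[
c\,r^\kappa\le\sup_{T\in\Lip_L}\pr(Q_n\not\to\eb)\le C\,r^\kappa .
\]
\end{enumerate}
\end{thm}

\begin{exa}
Suppose that $\theta^i=f_i(X)/f_0(X)$ for densities $f_i$, with $X\sim f_0$. Then
\[
J=\min_{b\in\Delta}\mathrm{KL}\Big(f_0\,\Big\|\,\sum_{i\ge1}b^if_i\Big),
\]
which is positive exactly when $f_0$ is not a mixture of the other densities. For instance, let $m=3$ and $\theta^i=\exp(\xi_i-1/2)$, with $\xi_1,\xi_2$ independent standard normal variables. Then $I_*=1/2-1/\sqrt\pi<0$, so the theorem of~\cite{AN} does not apply. By symmetry and concavity the uniform portfolio is optimal, and $J=1/2-\ex\log\cosh(\xi_1/\sqrt2)\ge1/4$.
\end{exa}

By Theorem~\ref{thm:lower}(c), convergence for $L>1$ is in general only local. It becomes global if the maps always leave some mass on the true state.

\begin{cor}
Assume~\eqref{eq:adm} with $1<L<e^J$. Suppose that $T_n(y)^0\ge\eta>0$ for all $n$ and $y$, and that $\operatorname{ess\,inf}\theta^*=0$. Then $\limsup_n\frac1n\log\|Q_n-\eb\|\le\log L-J$ a.s., for every $x\in\pcal$.
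\end{cor}
\begin{proof}
By~\eqref{eq:odds}, $r(Q_n)\le\theta_n^*/\eta$. So for each $\eps>0$, the first time at which $r(Q_n)\le\eps$ is a.s.\ finite. Restarting the iteration at that time, Theorem~\ref{thm:upper} gives the conclusion with probability at least $1-\delta(\eps)$. Let $\eps\downarrow0$.
\end{proof}

\section{Multiple change point problem with arbitrary signals and prior parameters}\label{sec:mcp}
We use the model of~\cite{AN2,AN}. Let $(V,E)$ be a finite simple graph, let $\partial j$ be the set of neighbors of $j$, and put $\Et:=E\cup\{\{j\}:j\in V\}$. The change points $\lambda_j$ are independent, with priors $\pi_j(k)=\rho_j\rhob_j^{\,k-1}$ for $k\ge1$, where $\rho_j\in(0,1)$ and $\rhob_j:=1-\rho_j$. For $e\in\Et$ let $\lambda_e:=\min_{j\in e}\lambda_j$. Given $\lambda=(\lambda_j)$, the observations $X_e^t$ are independent, with density $g_e$ for $t<\lambda_e$ and $f_e$ for $t\ge\lambda_e$. We write $\pr_\lambda$ for their conditional law, and $\Xb^n$ for all observations up to time $n$.

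We assume only that $I_e:=\int f_e\log(f_e/g_e)<\infty$ for all $e\in\Et$; the value $I_e=0$ is allowed. Put
\[
\ell_e^t:=\frac{g_e(X_e^t)}{f_e(X_e^t)},\qquad R_j:=I_j-\log\rhob_j,\qquad R:=\min_{j\in V}R_j>0 .
\]
Almost surely $g_e(X_e^t)>0$ for all $t$. For $t\ge\lambda_e$ we have $0<\ell_e^t<\infty$ a.s., $\ex_\lambda\ell_e^t\le1$, and $\log\ell_e^t$ is integrable with mean $-I_e$.

\subsection{Exact and approximate message-passing (MP)}
We describe a state by the set $U\subset V$ of nodes that have not yet changed, so that $\eb$ is the point mass at $\emptyset$. The exact algorithm computes the law $y_n$ of $\{j:\lambda_j>n\}$ given $\Xb^n$. The approximate algorithm~\cite[Algorithm~1]{AN} computes a law $\yt_n$, replacing the predictive distribution at each step by the product of its marginals. For $S\subset V$ write
\[
p_S^n:=\sum_{U\supset S}y_n(U),\qquad \pt_S^{\,n}:=\sum_{U\supset S}\yt_n(U),
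\]
and abbreviate $\{j\}$ to $j$. Starting from $\pt_j^{\,0}=1$, the approximate recursion is
\begin{equation}\label{eq:mf}
v_j^n:=\frac{\rhob_j\pt_j^{\,n-1}}{1-\rhob_j\pt_j^{\,n-1}},\qquad
\yt_n(U)\;\propto\;\prod_{j\in U}v_j^n\prod_{e\subset U}g_e(X_e^n)\prod_{e\not\subset U}f_e(X_e^n).
\end{equation}
Products over $e$ range over $\Et$. On a tree, sum-product computes the marginals of~\eqref{eq:mf} in $O(|V|)$ operations. On a graph with cycles, our results concern~\eqref{eq:mf} with its true marginals, and do not cover loopy belief propagation.

\subsection{Convergence rates of MP algorithms}
Theorem~2 of~\cite{AN} assumes that the log-likelihood ratios have sub-Gaussian norms at most $\sigma$, and that $I':=\min_eI_e-c\,\sigma(\log|\Et|)^{1/2}>0$ for an absolute constant $c$. It gives the exponent $I'-\log(1-\prod_j\rho_j)$ for $y_n$. Under the further condition $K_\rho:=\sum_j\rhob_j\le1$, it gives $I'-\log K_\rho$ for $\yt_n$. Both exponents are smaller than $R$.

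A better Lipschitz estimate cannot remove the condition on $K_\rho$. The mean-field map sends the law with mass $p$ on $V$ and $1-p$ on $\emptyset$ to a law with error probability $1-\prod_j(1-\rhob_jp)\sim K_\rho\, p$ as $p\to0$. We therefore use an analogue of~\eqref{eq:odds} for the odds of each node. Define
\[
\varphi_j(s):=\int_{f_j>0} f_j\,(g_j/f_j)^s,\qquad
H_j(\eps):=\sup_{0<s\le1}\{s(\eps-I_j)-\log\varphi_j(s)\},\qquad
\Gamma_j^n:=\prod_{t=\lambda_j}^n\rhob_j\ell_j^t .
\]
Since $s^{-1}\log\varphi_j(s)\to-I_j$ as $s\downarrow0$, we have $H_j(\eps)>0$ for every $\eps>0$.

\begin{thm}\label{thm:mp}
For every graph, all $\rho_j\in(0,1)$ and every $\lambda\in\nats^V$, the following hold under $\pr_\lambda$.
\begin{enumerate}[(a)]
\item For $j\in V$, $n\ge\lambda_j$ and $s\in(0,1]$,
\begin{equation}\label{eq:moment}
\max\big\{\ex_\lambda(p_j^n)^s,\ \ex_\lambda(\pt_j^{\,n})^s\big\}\le\rho_j^{-s}\big(\rhob_j^{\,s}\varphi_j(s)\big)^{n-\lambda_j+1}.
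\end{equation}
Consequently, for $n_0\ge\max_j\lambda_j$, $n\ge1$ and $0<\eps\le R$,
\begin{equation}\label{eq:whp}
\|\yt_{n_0+n}-\eb\|\le2\sum_{j\in V}\rho_j^{-1}\exp\big(-n(R_j-\eps)\big)
\end{equation}
with probability at least $1-\sum_j\exp(-nH_j(\eps))$. The same is true of $y_{n_0+n}$.
\item Almost surely, $p_j^n/\Gamma_j^n$ and $\pt_j^{\,n}/\Gamma_j^n$ converge to limits in $(0,\infty)$ for every $j$, and
\[
\lim_n\tfrac1n\log\|y_n-\eb\|=\lim_n\tfrac1n\log\|\yt_n-\eb\|=-R .
\]
\item Almost surely, for every nonempty $S\subset V$,
\[
\lim_n\tfrac1n\log p_S^n=-\sum_{j\in S}R_j-\sum_{e\in E,\ e\subset S}I_e,\qquad
\lim_n\tfrac1n\log\pt_S^{\,n}=-\sum_{j\in S}R_j .
\]
\end{enumerate}
\end{thm}

The bound~\eqref{eq:moment} does not involve the graph. Averaging over $\lambda$ gives~\eqref{eq:whp} conditionally on $\{\max_j\lambda_j\le n_0\}$, which is the form used in~\cite{AN}. Part (c) identifies what the approximation loses: the exponent for the earliest change in a set $S$ lacks exactly the information on the edges inside $S$.

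The simulations in~\cite{AN} use four nodes with $\rho_j=0.1$ and $I_e=1/2$. There $K_\rho=3.6$, so the earlier theorem does not cover them. Theorem~\ref{thm:mp} shows that both algorithms have exponent $1/2+\log(10/9)\approx0.605$.

\subsection{Relative error of the approximation}
By Theorem~\ref{thm:mp}(b), the ratio $\pt_j^{\,n}/p_j^n$ has a finite positive limit. It can also be controlled along the whole path, including the times before the changes.

\begin{thm}\label{thm:rel}
Suppose that $\bar I:=\max_{e\in\Et}\int(f_e+g_e)|\log(f_e/g_e)|<\infty$. Let $\rho:=\min_i\rho_i$ and $d_j:=|\partial j|$. With $\lambda$ drawn from the prior,
\[
\ex\,\sup_{n\ge1}\Big|\log\frac{\pt_j^{\,n}}{p_j^n}\Big|\le\Big(4+d_j+\frac{6\bar I d_j}{\rho}\Big)\Big(1+\log\frac1\rho\Big).
\]
\end{thm}

The right side does not depend on the number of nodes. It need not be small, and we make no claim about the false alarm probability of stopping rules based on $\pt_j^{\,n}$.

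\section{Proof of Theorem~\ref{thm:upper}}\label{sec:pf:upper}
We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches the level $t$ with probability at most $1/t$. Define $r_n:=r(Q_n)$ and
\[
G_n:=b\big(T_n(Q_{n-1})\big)^T\theta_n,\qquad
\Pi_n:=\prod_{t=1}^nLG_t,\qquad
D_n:=1-(L-1)\,r\sum_{k=0}^{n-1}\Pi_k ,
\]
with $\Pi_0=D_0=1$. The portfolio in $G_n$ is a function of $\theta_1,\dots,\theta_{n-1}$, so it is independent of $\theta_n$. We need two lemmas, which are proved in Sections~\ref{sec:pf:path} and~\ref{sec:pf:sum}.

\begin{lem}\label{lem:path}
If $D_n>0$, then $r_n\le r\,\Pi_n/D_n$. Equality holds if $L\le1$ and every $T_t$ is of the form~\eqref{eq:Tb}.
\end{lem}

\begin{lem}\label{lem:sum}
For every finite $u\in(0,\kappa]$ there is a constant $C$, depending only on $u$, $L$ and the law of $\theta$, such that $\pr(\sum_{n\ge0}\Pi_n>t)\le Ct^{-u}$ for all $t>0$.
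\end{lem}

For $L\le1$ we have $D_n\ge1$. For $L>1$ let $\Omega_0:=\{(L-1)r\sum_{n\ge0}\Pi_n\le1/2\}$, on which $D_n\ge1/2$. Since $\|Q_n-\eb\|\le2r_n$, Lemma~\ref{lem:path} gives in both cases
\begin{equation}\label{eq:master}
\|Q_n-\eb\|\le c_L\,r\,\Pi_n\qquad\text{on }\Omega_0,\text{ for all }n.
\end{equation}

For (a), let $\Pi_n^\circ:=\prod_{t\le n}L\,(b^\circ)^T\theta_t$. By Lemma~\ref{lem:aux}(i), $\Pi_n/\Pi_n^\circ$ is a nonnegative supermartingale. Its supremum $W$ therefore satisfies $\pr(W\ge t)\le1/t$, and is a.s.\ finite. The strong law gives $\frac1n\log\Pi_n^\circ\to\log L-J$. Now (a) follows from~\eqref{eq:master} and $\Pi_n\le W\Pi_n^\circ$.

For (b), we may assume $\Lambda^*(a)>0$. Take $s>0$ with $sa-\Lambda(s)>0$. The process $e^{-n\Lambda(s)}\prod_{t\le n}G_t^s$ is a nonnegative supermartingale. On the event in (b), \eqref{eq:master} gives $\prod_{t\le n}G_t>e^{an}$ for some $n\ge N$, so this process exceeds $e^{N(sa-\Lambda(s))}$. Apply Ville's inequality and optimize over $s$.

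For (c), the series $\sum_n\Pi_n^\circ$ converges a.s.\ because $L<e^J$. Splitting according to whether $W>r^{-1/2}$, we get
\[
\pr(\Omega_0^c)\le\delta(r):=\sqrt r+\pr\Big(\sum_{n\ge0}\Pi_n^\circ>\frac1{2(L-1)\sqrt r}\Big),
\]
and $\delta$ has the stated properties. The bound $C_ur^u$ is Lemma~\ref{lem:sum} with $t=1/(2(L-1)r)$. \qed

\subsection{Proof of Lemma~\ref{lem:path}}\label{sec:pf:path}
Suppose that a probability $p$ has odds $z$, with $(L-1)z<1$. Then $Lp<1$, and $Lp$ has odds
\begin{equation}\label{eq:psi}
\psi_L(z):=\frac{Lz}{1-(L-1)z}.
\end{equation}
We use induction on $n$, the case $n=0$ being trivial. If $D_n>0$ then $D_{n-1}>0$, so $r_{n-1}\le z:=r\Pi_{n-1}/D_{n-1}$. We have $1-(L-1)z=D_n/D_{n-1}>0$. Condition~\eqref{eq:adm} says that $p(T_n(y))\le Lp(y)$, and hence
\[
r\big(T_n(Q_{n-1})\big)\le\psi_L(z)=Lr\,\Pi_{n-1}/D_n .
\]
Multiply by $G_n$ and use~\eqref{eq:odds}. For $L\le1$ and the maps~\eqref{eq:Tb}, each step is an equality. \qed

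\subsection{Proof of Lemma~\ref{lem:sum}}\label{sec:pf:sum}
Since $\Lambda(s)/s$ is nondecreasing, $L^se^{\Lambda(s)}<1$ for $0<s<\kappa$. By Fatou's lemma, $\ex(LG_b)^u\le1$ for all $b$, also when $u=\kappa$. Fix $s:=u/2$ and $\beta:=L^se^{\Lambda(s)}<1$. Then $\Pi_n^u$ and $\beta^{-n}\Pi_n^s$ are nonnegative supermartingales.

For an integer $j$, let $N_j$ be the number of $n\ge0$ with $e^j\le\Pi_n<e^{j+1}$, and let $\tau$ be the first such $n$. Ville's inequality gives $\pr(\tau<\infty)\le e^{-uj}$. If $N_j>k$ for an integer $k\ge1$, then $\Pi_{\tau+l}/\Pi_\tau>e^{-1}$ for some $l\ge k$. So the supermartingale $l\mapsto\beta^{-l}(\Pi_{\tau+l}/\Pi_\tau)^s$ exceeds $e^{-s}\beta^{-k}$. A second application of Ville's inequality, conditionally on the past at time $\tau$, yields
\[
\pr(N_j>k)\le e^{s-uj}\beta^k .
\]
Choose an integer $k_0$ with $e^u\beta^{k_0}\le1/2$, and let $h$ be any integer. Outside an event of probability at most
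\[
e^{-uh}+\sum_{i\ge1}e^{s-u(h-i)}\beta^{k_0i}\le(1+e^s)e^{-uh},
\]
we have $\Pi_n<e^h$ for all $n$, and $N_{h-i}\le k_0i$ for all $i\ge1$. In that case $\sum_n\Pi_n\le k_0\sum_{i\ge1}i\,e^{h-i+1}\le3k_0e^h$. Take the largest $h$ with $3k_0e^h\le t$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:pf:lower}
We keep the notation of Section~\ref{sec:pf:upper}. When $T_t=T^b$ we may take $G_t=b^T\theta_t$. Indeed, the two definitions differ only if $Q_{t-1}=\eb$, and then $\Pi_{t-1}=0$.

\subsection{The rate}
For the map $T^{b^\circ}$ the $G_n$ are i.i.d.\ and positive, with $\ex\log G_n=-J$. Hence $r_n>0$ for all $n$. On $\{Q_n\to\eb\}$ we have $r_n=\psi_L(r_{n-1})G_n$ for large $n$, so $\log(r_n/r_{n-1})=\log(LG_n)+o(1)$. The strong law gives the limit in (a). A nonnegative limit is incompatible with geometric convergence, and a positive limit is impossible because $\|Q_n-\eb\|\le2$.

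\subsection{The deviation exponent}
The upper bound in (b) is Theorem~\ref{thm:upper}(b). For the lower bound, fix $a'$ and $\eta>0$ with $a+2\eta<a'<\min\{-\log L,a_\infty\}$. Take $s$, $b_1$, $b_2$ and $a_1\le a'\le a_2$ from Lemma~\ref{lem:aux}(iii), and write $a'=\alpha a_1+(1-\alpha)a_2$ with $\alpha\in[0,1]$. Use the map $T^{b_1}$ for $t\le\lceil\alpha n\rceil$, and $T^{b_2}$ afterwards.

Let $\widetilde\pr$ have density $e^{-n\Lambda(s)}\prod_{t\le n}G_t^s$ with respect to $\pr$. Under $\widetilde\pr$ the variables $\log G_t$ are independent, with mean $a_1$ in the first phase, mean $a_2$ in the second, and uniformly bounded variances. Their partial sums $S_k$ have mean at most $ka'$ for all $k\le n$, and $S_n$ has mean $na'-O(1)$. By Kolmogorov's maximal inequality, the event
\[
A_n:=\{S_k\le ka'+\eta n\text{ for all }k\le n\}\cap\{S_n\ge n(a'-\eta)\}
\]
satisfies $\widetilde\pr(A_n)\to1$.

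On $A_n$ we have $\Pi_k\le e^{\eta n}$ for $k\le n$, since $\log L+a'<0$. The equality case of Lemma~\ref{lem:path} then gives
\[
r_n\ge\frac{r\,(Le^{a'-\eta})^n}{1+rn\,e^{\eta n}} .
\]
As $\|Q_n-\eb\|\ge\min\{1,r_n\}$ and $Le^a<1$, the event in (b) contains $A_n$ for large $n$. Undoing the change of measure,
\[
\pr(A_n)\ge\widetilde\pr(A_n)\,e^{n\Lambda(s)-ns(a'+\eta)}=\widetilde\pr(A_n)\,e^{-n\Lambda^*(a')-ns\eta}.
\]
Let $n\to\infty$, then $\eta\downarrow0$, and then $a'\downarrow a$. The convex function $\Lambda^*$ is finite on $(-J,a_\infty)$, hence continuous there, and the lower bound follows. If $a<\Lambda'(1-)$, we can take $a'<\Lambda'(1-)$ and $b_1=b_2$.

\subsection{The probability of non-convergence}
The upper bound in (c) follows from Theorem~\ref{thm:upper}(a),(c) with $u=\kappa$. For the lower bound, continuity of $\Lambda$ gives $\kappa\log L+\Lambda(\kappa)=0$. By compactness of $\Delta$, some $b$ satisfies $\ex(LG_b)^\kappa=1$. We use the map $T^b$.

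Let $\widetilde\pr$ be the law under which the $\theta_t$ are i.i.d., each with density $(LG_b)^\kappa$ with respect to its original law. This density is not a.s.\ equal to $1$, since $\ex\log(LG_b)\le\log L-J<0$. By strict convexity of $z\log z$, the step $\zeta:=\log(LG_b)$ has positive mean under $\widetilde\pr$. It also has finite variance.

Let $h:=-\log((L-1)r)>0$ and $\tau:=\inf\{n:\log\Pi_n>h\}$, which is finite $\widetilde\pr$-a.s. Lorden's inequality~\cite{Lorden} states that the mean overshoot of such a random walk over any level $h\ge0$ is at most $B:=\widetilde\ex(\zeta_+^2)/\widetilde\ex\zeta$. By a change of measure and Jensen's inequality,
\[
\pr(\tau<\infty)=\widetilde\ex\,\Pi_\tau^{-\kappa}\ge e^{-\kappa(h+B)}=c\,r^\kappa .
\]
Now $r_n\ge r\Pi_n$ for all $n$. Indeed, $\psi_L(z)\ge Lz$ for $z<1/(L-1)$, and once $r_n\ge1/(L-1)$, the map $T^b$ sends $Q_n$ to $b$ and all later iterates lie in $\Delta$. On $\{\tau<\infty\}$ we have $r_\tau>1/(L-1)$, so this trapping occurs and $Q_n\not\to\eb$. \qed

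\section{Proof of Theorem~\ref{thm:mp}}\label{sec:pf:mp}
Fix $\lambda$. We prove~\eqref{eq:moment}, the convergence of the ratios in (b), and part (c), separately for the two algorithms. The remaining assertions follow from these and from
\[
\max_jp_j^n\le\tfrac12\|y_n-\eb\|\le\sum_jp_j^n ,
\]
which holds for $\yt_n$ as well. Indeed, the limit $-R$ follows because $\frac1n\log\Gamma_j^n\to-R_j$ a.s. For~\eqref{eq:whp}, let $n_j:=n_0+n-\lambda_j+1\ge n$. By Markov's inequality and~\eqref{eq:moment}, the $j$th marginal at time $n_0+n$ exceeds $\rho_j^{-1}\exp(-n_j(R_j-\eps))$ with probability at most $\exp(-n_jH_j(\eps))$. A union bound over $j$ gives~\eqref{eq:whp}.

\subsection{The odds of a single node}
The set $U=V$ has positive weight in~\eqref{eq:mf}, so by induction $0<v_j^n\le\rhob_j/\rho_j$ a.s. For $A\subset V$, let $\mu_A^n$ be the law on subsets of $V\setminus A$ obtained from~\eqref{eq:mf} by deleting the nodes of $A$ and every $e$ that meets $A$, with the numbers $v_i^n$ unchanged. Thus $\mu_\emptyset^n=\yt_n$. For $j\notin A$ define
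\[
M_{j,A}^n:=\sum_U\mu_{A\cup\{j\}}^n(U)\prod_{i\in U\cap\partial j}\ell_{ij}^n .
\]
Let $\mathcal H_j^n$ be the $\sigma$-field generated by all observations up to time $n$ other than $X_{ij}^n$, $i\in\partial j$.

The identity in the next lemma is the usual cavity formula behind sum-product~\cite{MM}. What we add is the conditional mean bound, which holds whether or not the neighbors of $j$ have changed.

\begin{lem}\label{lem:cavity}
Suppose that $f_e(X_e^n)>0$ for all $e\ni j$, as is a.s.\ the case for $n\ge\lambda_j$. Then the odds of $\{j\in U\}$ under $\mu_A^n$ equal $v_j^n\ell_j^nM_{j,A}^n$. Moreover, $\ex_\lambda[M_{j,A}^n\mid\mathcal H_j^n]\le1$ for $n\ge\lambda_j$.
\end{lem}
\begin{proof}
Let $U\subset V\setminus(A\cup\{j\})$. Its weight in $\mu_A^n$ is its weight in $\mu^n_{A\cup\{j\}}$ multiplied by $\prod_{e\ni j,\,e\cap A=\emptyset}f_e(X_e^n)$, a positive factor that does not depend on $U$. Adding $j$ to $U$ multiplies the weight by $v_j^n\ell_j^n\prod_{i\in U\cap\partial j}\ell_{ij}^n$. Summing over $U$ proves the identity.

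The law $\mu_{A\cup\{j\}}^n$ is $\mathcal H_j^n$-measurable. For $n\ge\lambda_j$ every edge at $j$ has changed. So the $\ell_{ij}^n$, $i\in\partial j$, have mean at most $1$, and they are independent of each other and of $\mathcal H_j^n$.
\end{proof}

\subsection{The approximate algorithm}
Let $\rt_j^{\,n}$ be the odds of $\pt_j^{\,n}$, and let $M_j^n:=M_{j,\emptyset}^n$. By Lemma~\ref{lem:cavity} and~\eqref{eq:psi}, for $n\ge\lambda_j$,
\begin{equation}\label{eq:rec}
\rt_j^{\,n}=v_j^n\ell_j^nM_j^n,\qquad v_j^{n+1}=\psi_{\rhob_j}(\rt_j^{\,n})=\frac{\rhob_j\rt_j^{\,n}}{1+\rho_j\rt_j^{\,n}} .
\end{equation}
Iterating,
\begin{equation}\label{eq:prod}
\rt_j^{\,n}=\frac{v_j^{\lambda_j}}{\rhob_j}\;\Gamma_j^n\;\prod_{t=\lambda_j}^nM_j^t\;\prod_{t=\lambda_j}^{n-1}\frac1{1+\rho_j\rt_j^{\,t}}
\;\le\;\frac1{\rho_j}\prod_{t=\lambda_j}^n\rhob_j\ell_j^tM_j^t .
\end{equation}
For $s\in(0,1]$ and $t\ge\lambda_j$, Lemma~\ref{lem:cavity} and Jensen's inequality give $\ex_\lambda[(\ell_j^tM_j^t)^s\mid\Xb^{t-1}]\le\varphi_j(s)$. This proves~\eqref{eq:moment} for $\rt_j^{\,n}$, and hence for $\pt_j^{\,n}\le\rt_j^{\,n}$. Taking $s=1$, and using $v_j^{\lambda_j}\le\rhob_j/\rho_j$ and $v_j^{n+1}\le\rhob_j\rt_j^{\,n}$, we also have
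\begin{equation}\label{eq:first}
\max\{\ex_\lambda\rt_j^{\,n},\ \ex_\lambda v_j^n\}\le\rho_j^{-1}\rhob_j^{\,n-\lambda_j+1},\qquad n\ge\lambda_j .
\end{equation}

We next show that both products in the equality in~\eqref{eq:prod} converge. For $i\in\partial j$ let $c_{ij}^n:=\mu_{\{j\}}^n(i\in U)$. Applying Lemma~\ref{lem:cavity} to the node $i$ with $A=\{j\}$, and then~\eqref{eq:first}, gives
\begin{equation}\label{eq:cav}
\ex_\lambda c_{ij}^n\le\ex_\lambda v_i^n\le\rho_i^{-1}\rhob_i^{\,n-\lambda_i+1},\qquad n\ge\lambda_i .
\end{equation}
In $M_j^n-1$, the sets $U$ that miss $\partial j$ contribute nothing. For every other $U$ and $n\ge\lambda_j$, we have $\ex_\lambda|\prod_{i\in U\cap\partial j}\ell_{ij}^n-1|\le2$. Conditioning on $\mathcal H_j^n$, we get
\[
\ex_\lambda|M_j^n-1|\le2\sum_{i\in\partial j}\ex_\lambda c_{ij}^n,\qquad n\ge\lambda_j .
\]
By~\eqref{eq:first} and~\eqref{eq:cav}, the series $\sum_{n\ge\lambda_j}|M_j^n-1|$ and $\sum_{n\ge\lambda_j}\rt_j^{\,n}$ have finite means, so they converge a.s. All factors in~\eqref{eq:prod} are positive and finite. Hence $\rt_j^{\,n}/\Gamma_j^n$ has a limit in $(0,\infty)$. Since $\rt_j^{\,n}\to0$, the ratio $\pt_j^{\,n}/\Gamma_j^n$ has the same limit.

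It follows that $\frac1n\log v_j^n\to-R_j$ a.s. Also $\frac1n\log\ell_e^n\to0$ a.s., because the variables $\log\ell_e^n$, $n\ge\lambda_e$, are identically distributed and integrable. For $n\ge\max_j\lambda_j$, the law $\yt_n$ is proportional to $\prod_{j\in U}v_j^n\prod_{e\subset U}\ell_e^n$, and the sum of these weights tends to $1$. Therefore $\frac1n\log\yt_n(U)\to-\sum_{j\in U}R_j$. Summing over $U\supset S$ proves (c) for $\pt_S^{\,n}$.

\subsection{The exact algorithm}
For $k\in(\nats\cup\{\infty\})^V$ let $k_e:=\min_{j\in e}k_j$. The likelihood is $P(\Xb^n\mid k)=\prod_eP_e^n(k_e)$, where
\[
P_e^n(l):=\prod_{t\le n,\ t<l}g_e(X_e^t)\prod_{l\le t\le n}f_e(X_e^t).
\]
It is unchanged when a coordinate $k_j>n$ is replaced by $\infty$. We write $\pi$ for the product prior on any set of coordinates.

To prove~\eqref{eq:moment}, keep in the denominator of the Bayes formula only the terms in which node $j$ changes at its true time $\lambda_j$. With $k$ ranging over $\nats^{V\setminus\{j\}}$, this gives
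\[
p_j^n\le\frac{\rhob_j^{\,n}\sum_k\pi(k)P(\Xb^n\mid\infty,k)}{\pi_j(\lambda_j)\sum_k\pi(k)P(\Xb^n\mid\lambda_j,k)}=\frac{\Gamma_j^n}{\rho_j}\,N,\qquad
N:=\sum_k\nu(k)\prod_{i\in\partial j}\ \prod_{t=\lambda_j}^{n\wedge(k_i-1)}\ell_{ij}^t ,
\]
where $\nu(k)\propto\pi(k)P(\Xb^n\mid\lambda_j,k)$ is a probability distribution. The observations $X_{ij}^t$ with $i\in\partial j$ and $t\ge\lambda_j$ enter $P(\Xb^n\mid\lambda_j,k)$ through the factors $f_{ij}(X_{ij}^t)$, whatever $k$ is. So $\nu$ does not depend on them. Given all the other observations, $N$ therefore has mean at most $1$, while $\Gamma_j^n$ is fixed. Jensen's inequality yields $\ex_\lambda(p_j^n)^s\le\rho_j^{-s}\ex_\lambda(\Gamma_j^n)^s$, which is~\eqref{eq:moment}.

For (b) and (c), let $S\subset V$ be arbitrary, possibly empty, and define
\[
Z_S^n:=\sum_{k\in\nats^{V\setminus S}}\pi(k)\prod_{e\not\subset S}\frac{P_e^n(k_e)}{P_e^n(\lambda_e)},\qquad\text{with }k_j:=\infty\text{ for }j\in S .
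\]
The Bayes formula gives
\begin{equation}\label{eq:exactS}
p_S^n=\frac{Z_S^n}{Z_\emptyset^n}\;\prod_{j\in S}\rhob_j^{\,n}\;\prod_{e\subset S}\prod_{t=\lambda_e}^n\ell_e^t .
\end{equation}
As a mixture of likelihood ratios against the true law, $Z_S^n$ is a nonnegative $\pr_\lambda$-supermartingale, so it has a finite limit a.s. Consider the term in which $k$ agrees with $\lambda$ on $V\setminus S$. There $\lambda_e\le k_e<\infty$ for all $e\not\subset S$, so for large $n$ this term equals $\pi(k)\prod_{e\not\subset S}\prod_{t=\lambda_e}^{k_e-1}\ell_e^t>0$. The limit of $Z_S^n$ is therefore positive. Now~\eqref{eq:exactS} with $S=\{j\}$ gives (b), and~\eqref{eq:exactS} with the strong law gives (c). \qed

\appendix

\section{Proof of Theorem~\ref{thm:rel}}
Let $h:=1+\log(1/\rho)$ and $\Xb_j^n:=(X_j^1,\dots,X_j^n)$. We compare both algorithms with $\hat p_j^n:=\pr(\lambda_j>n\mid\Xb_j^n)$, the posterior based on the private data of node $j$. Since $\bar I<\infty$, every $\ell_e^t$ is a.s.\ positive and finite, and $\ex_\lambda|\log\ell_e^t|\le\bar I$.

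\paragraph{The approximate algorithm.}
Recursion~\eqref{eq:rec} now holds for all $n\ge1$. The odds of $\hat p_j^n$ obey the same recursion, from the same $v_j^1$, with $M_j^n$ replaced by $1$. The map $\psi_{\rhob_j}$ and the map from odds to probabilities are both $1$-Lipschitz on the logarithmic scale. Hence
\[
\sup_n|\log(\pt_j^{\,n}/\hat p_j^n)|\le\sum_{n\ge1}|\log M_j^n| .
\]
For $n<\lambda_j$ we use $|\log M_j^n|\le\sum_{i\in\partial j}|\log\ell_{ij}^n|$, which has mean at most $\bar Id_j$. For $n\ge\lambda_j$ write $M=M_j^n$. Since $\ex_\lambda M\le1$,
\[
\ex_\lambda(\log M)_+\le\ex_\lambda(M-1)_+\le\ex_\lambda(1-M)_+\le\ex_\lambda(\log M)_- .
\]
Jensen's inequality gives $\log M\ge\sum_{i\in\partial j}c_{ij}^n\log\ell_{ij}^n$, and $c_{ij}^n$ is independent of $\ell_{ij}^n$. Therefore $\ex_\lambda|\log M|\le2\bar I\sum_{i\in\partial j}\ex_\lambda c_{ij}^n$. By~\eqref{eq:cav} and $c_{ij}^n\le1$,
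\[
\sum_{n\ge1}\ex_\lambda c_{ij}^n\le\lambda_i+\int_0^\infty\min\{1,\rho^{-1}\exp(-\rho t)\}\,dt=\lambda_i+\frac h\rho .
\]
Averaging over $\lambda$, with $\ex\lambda_i\le1/\rho$, we obtain
\begin{equation}\label{eq:rel1}
\ex\sup_n|\log(\pt_j^{\,n}/\hat p_j^n)|\le\bar Id_j(3+2h)/\rho .
\end{equation}

\paragraph{The exact algorithm.}
Let $\Yb^n$ consist of the observations in $\Xb^n$ other than $\Xb_j^n$, and let $\xi:=(\lambda_i)_{i\in\{j\}\cup\partial j}$. In the densities below, change points that are not displayed are integrated against their priors. Since $P(\Xb^n\mid\xi)=P(\Xb_j^n\mid\lambda_j)P(\Yb^n\mid\xi)$, the Bayes formula gives $p_j^n/\hat p_j^n=A_nB_n/C_n$, where
\[
A_n:=\frac{P(\Yb^n\mid\lambda_j=\infty)}{P(\Yb^n\mid\xi)},\qquad
B_n:=\frac{P(\Xb_j^n)}{P(\Xb_j^n\mid\lambda_j)},\qquad
C_n:=\frac{P(\Xb^n)}{P(\Xb^n\mid\xi)} .
\]
Given $\xi$, each of these is a likelihood ratio against the true law, hence a nonnegative supermartingale starting at $1$. By Ville's inequality, the logarithm of each of their suprema over $n\ge0$ has mean at most $1$.

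Keeping only the true change points in the numerators gives the lower bounds
\[
B_n\ge\pi_j(\lambda_j),\qquad C_n\ge\pi(\xi),\qquad
A_n\ge\prod_{i\in\partial j}\Big(\pi_i(\lambda_i)\prod_{t=\lambda_j}^{n\wedge(\lambda_i-1)}\ell_{ij}^t\Big).
\]
Combining the upper and lower bounds,
\[
\ex\sup_n|\log(p_j^n/\hat p_j^n)|\le3+\ex\log\frac1{\pi(\xi)}+\ex\sum_{i\in\partial j}\sum_{t<\lambda_i}|\log\ell_{ij}^t|
\le3+(d_j+1)h+\frac{\bar Id_j}\rho .
\]
Here we used that the entropy of $\pi_i$ is $-\log\rho_i-(\rhob_i/\rho_i)\log\rhob_i\le h$. Adding~\eqref{eq:rel1} and using $h\ge1$ proves the theorem. \qed

\section{An auxiliary lemma on portfolios}\label{app:aux}
Part (i) below is the classical optimality condition for log-optimal portfolios~\cite{AC}, and part (iii) is an envelope argument of Danskin's type. We include the short proofs.

\begin{lem}\label{lem:aux}
Assume $\ex|\log\theta^*|<\infty$.
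\begin{enumerate}[(i)]
\item The maximum in~\eqref{eq:J} is finite and attained at some $b^\circ$, and $\ex[G_b/G_{b^\circ}]\le1$ for all $b\in\Delta$.
\item The function $\Lambda(s)/s$ is nondecreasing and tends to $a_\infty$ as $s\to\infty$. If $\theta^*$ has a finite moment of some positive order, it tends to $-J$ as $s\downarrow0$.
\item Suppose that all positive moments of $\theta^*$ are finite, and let $-J<a'<a_\infty$. Write $\Lambda_b(s):=\log\ex G_b^s$. There exist $s>0$ and $b_1,b_2\in\Delta$ such that
\[
\Lambda^*(a')=sa'-\Lambda(s),\qquad\Lambda_{b_1}(s)=\Lambda_{b_2}(s)=\Lambda(s),\qquad a_1\le a'\le a_2,
\]
where $a_i:=\Lambda_{b_i}'(s)$. If $a'<\Lambda'(1-)$, one can take $b_1=b_2$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $\log G_b\le\log\theta^*$, Fatou's lemma shows that $b\mapsto\ex\log G_b$ is upper semicontinuous on the compact set $\Delta$. It is finite at the uniform portfolio, where $G_b\ge\theta^*/(m-1)$. So a maximizer exists, and $\log G_{b^\circ}$ is integrable. For $0<\eps\le1/2$, optimality gives
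\[
\ex\Big[\eps^{-1}\log\big(1+\eps(G_b/G_{b^\circ}-1)\big)\Big]\le0 .
\]
The integrand is at least $-2$. Let $\eps\downarrow0$ and apply Fatou's lemma.

(ii) Monotonicity is Lyapunov's inequality for moments. The limit at infinity follows from
\[
\frac{\ex(\theta^*)^s}{m-1}\le\max_{i\ge1}\ex(\theta^i)^s\le e^{\Lambda(s)}\le\ex(\theta^*)^s .
\]
For $0<s<1$ let $s':=s/(1-s)$. H\"older's inequality and (i) give
\[
\ex G_b^s=\ex\big[(G_b/G_{b^\circ})^s\,G_{b^\circ}^s\big]\le\big(\ex G_{b^\circ}^{s'}\big)^{1-s}.
\]
Together with Jensen's inequality, this yields $-J\le\Lambda(s)/s\le(1/s')\log\ex G_{b^\circ}^{s'}$. The right side tends to $\ex\log G_{b^\circ}=-J$ as $s\downarrow0$.

(iii) The function $\Lambda$ is convex, finite and continuous. By (ii), $ta'-\Lambda(t)$ is positive for small $t>0$ and tends to $-\infty$ as $t\to\infty$. It therefore has a maximizer $s\in(0,\infty)$. By dominated convergence, $\ex G_b^t$ and $\ex[G_b^t\log G_b]$ are jointly continuous in $(b,t)\in\Delta\times(0,\infty)$. For each $t>0$ choose $b_{(t)}$ with $\Lambda_{b_{(t)}}(t)=\Lambda(t)$. Convexity gives
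\[
(t-s)\Lambda_{b_{(t)}}'(t)\ge\Lambda_{b_{(t)}}(t)-\Lambda_{b_{(t)}}(s)\ge\Lambda(t)-\Lambda(s)\ge(t-s)a' .
\]
Let $b_1$ and $b_2$ be limit points of $b_{(t)}$ as $t\uparrow s$ and $t\downarrow s$, respectively. They have the required properties by continuity.

Finally, $\Lambda'(s-)\le a'$, so $a'<\Lambda'(1-)$ forces $s<1$. Then $z\mapsto z^s$ is strictly concave, and the two maximizers satisfy $G_{b_1}=G_{b_2}$ a.s. Hence $a_1=a_2=a'$, and $b_2$ can be replaced by $b_1$.
\end{proof}

\end{document}
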